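# A Short Correctness Proof for Maximal Ancestral Graph Listing by Vertex Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

The MAGLIST algorithm of Wang, Du and Zhou (2024) lists a Markov equivalence class of maximal ancestral graphs (MAGs), allowing both latent confounders and selection variables. It rests on two theorems: a characterization of the valid local transformations of a vertex, and the soundness and completeness of eleven orientation rules. We give a short, self-contained proof of both. Every MAG that the proof needs is built by one procedure, which deletes vertices one at a time and reads the unknown marks from the order of deletion. Suitable orders exist by Dirac's theorem on chordal graphs. No earlier completeness theorem or structural lemma about partial ancestral graphs is assumed.

## 1. Introduction

A *maximal ancestral graph (MAG)* describes causal relations among observed variables when other variables are hidden or selected on (Richardson & Spirtes, 2002). Conditional independence determines only the *Markov equivalence class (MEC)* of a MAG, which is summarized by a *partial ancestral graph (PAG)*.

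Wang et al. (2024) list a MEC by repeatedly fixing all unknown marks at one vertex, an operation they call a *local transformation*. Their Theorem 1 says which local transformations can be realized. Their Theorem 3 says that a set of orientation rules finds all consequences of such transformations. Together these give the correctness of the algorithm, their Corollary 2.

The published proof has 28 numbered lemmas and refers to Wang et al. (2023) for several arguments. Its hardest step shows that every remaining edge ∘→ can be bi-directed. This step takes over eighteen further lemmas and a construction from Zhang (2008), which orients the circle edges in a special way and then changes marks one at a time. We know of no other proof.

In this paper, we prove the three results in their original generality. The simplification has three parts.

1. One construction, vertex elimination, produces directed, bi-directed and undirected edges together. No sequence of mark changes is needed.
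2. One consequence of Dirac's theorem says when a set of vertices can be eliminated. It yields both the validity criterion and completeness.
3. One induction over rule applications treats the PAG and all later graphs at once. The auxiliary update procedure of Wang et al. (2024), their Algorithm 2, is not needed, and neither is its analysis.

## 2. Preliminary

A *partial mixed graph (PMG)* is a simple graph in which each edge end has a mark: a tail, an arrowhead or a circle. The symbol ∗ stands for any mark, and A ∘–∘ B is a *circle edge*. We write H[**L**] for an induced subgraph, H[−**L**] for the subgraph induced by the other vertices, and Pa for the set of parents. For adjacent A and B, we write

- A ⇝ B if the edge has no arrowhead at A and no tail at B;
- A ⇒ B if the edge has a tail at A or an arrowhead at B, that is, if B ⇝ A fails.

A path V₀ ⇝ ⋯ ⇝ Vₙ is *possible directed (p.d.)*. PossDe(**Z**, H) is the set of vertices reached from **Z** by p.d. paths, including **Z** itself. A vertex is *headed* if there is an arrowhead at it, and *pinned* if it lies on an undirected edge.

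A walk is *uncovered* if vertices two steps apart are distinct and non-adjacent. A path is *minimal* if it has no chord. It is a *collider path* if every inner vertex is a collider, meaning that both path edges have arrowheads there. An *inducing path* is a collider path on which each inner vertex is an ancestor of an endpoint. A path ⟨Q₀, …, Qₘ, B, R⟩ with m ≥ 1 is *discriminating for B* if Q₀ and R are non-adjacent and Q₁, …, Qₘ are colliders on it and parents of R.

A graph without circles is *ancestral* if it has no directed cycle, no directed path between the ends of a bi-directed edge, and no vertex that is both headed and pinned. Two consequences are immediate.

**(An)** In an ancestral graph, a path A –∗ ⋯ –∗ B excludes an edge B ∗→ A.

**(Pr)** In an ancestral graph, if a walk without colliders begins with V₀ ⇒ V₁, then every later edge has a tail at its start. If V₀ ∗→ V₁, every later edge is directed.

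A MAG is an ancestral graph in which any two non-adjacent vertices can be m-separated. Fix a MEC. Its PAG 𝒫 shows the marks common to all members and has circles elsewhere. All PMGs below have the skeleton of 𝒫. A MAG is *consistent* with H if it belongs to the MEC and has all non-circle marks of H. We call H *complete* if each circle is a tail in some consistent MAG and an arrowhead in another.

We use exactly three results from the literature.

**Fact 1** (Richardson & Spirtes, 2002). An ancestral graph is a MAG if and only if no inducing path joins non-adjacent vertices. In a MAG, non-adjacent A and B are m-separated by the set of all other vertices that have a path –∗ ⋯ –∗ to A or B.

**Fact 2** (Spirtes & Richardson, 1996). Two MAGs are Markov equivalent if and only if they have the same skeleton and unshielded colliders, and every path that is discriminating for a vertex in both gives that vertex the same collider status in both.

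**Fact 3** (Dirac, 1961). A chordal graph is complete or has two non-adjacent simplicial vertices. A vertex is simplicial if its neighbours are pairwise adjacent.

## 3. The Proposed Proof

Sec. 3.1 introduces the invariant of the proof and Sec. 3.2 the construction. Secs. 3.3–3.5 state the main results. The rules are listed in Appendix A, and all proofs are in Appendix B.

### 3.1. An Overview of the Proof

To avoid assuming anything about the structure of 𝒫, we start from a simpler graph.

**Definition 1.** The *seed graph* has circles everywhere except for the following *seed marks*. They depend only on the skeleton and the unshielded colliders of the MEC.

- **(S1)** The two arrowheads of every unshielded collider.
- **(S2)** The arrowhead at B on an edge DB, whenever A ∗→ B ←∗ R is an unshielded collider and the path ⟨A, D, R⟩ is a non-collider.
- **(S3)** Both tails on each edge of every chordless cycle of length at least four that has no collider.

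**Proposition 1.** *Every MAG of the MEC has the seed marks. If H has the seed marks, every mark added to H by ℛ₁–ℛ₁₁ occurs in all MAGs consistent with H. The same holds for ℛ′₄ if H has all non-circle marks of 𝒫.*

**Definition 2.** A PMG is *closed* if it has the seed marks, some MAG is consistent with it, and no rule applies to it. It is *regular* if in addition the following hold for all distinct A, B, C.

- **(B1)** If A ∗→ B ∘–∗ C, then A ∗→ C.
- **(B2)** If A –∘ B ∘–∘ C or A –∘ B –∘ C, and A is adjacent to C, then A –∗ C.

We prove the validity criterion and completeness for all regular graphs. Separately, we show that local transformations followed by the rules always give a regular graph.

### 3.2. Vertex Elimination

Let H be regular.

**Definition 3.** A vertex V ∈ **L** is *removable* from **L** if, in H[**L**], there is no tail at V and the vertices U with V ∘–∗ U are pairwise adjacent. An *elimination* starts with all vertices and deletes removable vertices one at a time. It is *finished* if no headed vertex of H is left. Write U < V if V is deleted while U is still present.

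**Proposition 2.** *Given a finished elimination, replace each circle at V on an edge UV by an arrowhead if U < V, and by a tail otherwise. The result is a MAG consistent with H.*

It remains to know what can be deleted. For Γ ⊆ **L**, an *exit* of Γ is an edge V ⇝ T with V ∈ Γ and T ∈ **L**∖Γ. It is a *tail exit* if it has a tail at V. An *ear* of Γ is an uncovered path

T ∗–∘ V₁ ∘–∘ ⋯ ∘–∘ Vₘ ∘–∗ T′ (m ≥ 1, T ≠ T′)

whose inner vertices lie in Γ and whose two end edges are exits.

**Proposition 3.** *If Γ ⊆ **L** has no pinned vertex, no tail exit and no ear, then its vertices can be deleted from **L** one after another. This applies in particular to*

*(i) the set of all headed vertices of H in **L**, so every elimination can be finished;*

*(ii) the set PossDe(X, H[**L**])∖{X}, for any X ∈ **L**.*

### 3.3. Valid Local Transformation

A set **C** ⊆ {V : X ∘–∗ V} represents a local transformation of X. The circles at X on edges to **C** become arrowheads, and the other circles at X become tails. The transformation is *valid* if some MAG consistent with H has these marks.

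**Definition 4** (Wang et al., 2023). For disjoint vertex sets Γ and **T**, put ℱ(V) = {T ∈ **T** : T ∗–∘ V}. Then H[Γ] is *bridged relative to* **T** if every minimal path V₀ ∘–∘ ⋯ ∘–∘ Vₙ in Γ has an index s with

ℱ(V₀) ⊆ ⋯ ⊆ ℱ(Vₛ) ⊇ ⋯ ⊇ ℱ(Vₙ).

**Theorem 1.** *Let H be regular. Let **Z** consist of X and all vertices with a path –∘ ⋯ –∘ to X whose last vertex before X is not in **C**. Put **D** = PossDe(**Z**, H[−**C**]). The transformation represented by **C** is valid if and only if*

1. ***D** ∩ Pa(**C**, H) = ∅;*
2. ***C** is a clique;*
3. *H[**D**∖**Z**] is bridged relative to **C** ∪ **Z**;*
4. *either **Z** = {X}, or **C** = ∅ and X is not headed.*

Wang et al. (2024) state this theorem for PMGs *compatible with local transformation*. Prop. 5 below shows that all such graphs are regular.

### 3.4. Sound and Complete Rules

**Theorem 2.** *Every regular PMG is complete.*

Fix a MAG ℳ of the MEC. A *run for ℳ* starts from the seed graph and performs steps of two kinds in any order. A step either applies one of ℛ₁–ℛ₁₁ or copies from ℳ all marks at one vertex.

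**Proposition 4.** *If a run ends in a graph to which no rule applies, that graph is regular.*

**Theorem 3.** *The rules ℛ₁–ℛ₃, ℛ′₄, ℛ₅–ℛ₁₁ are sound and complete for local transformations. Precisely, let H be obtained from 𝒫 by valid local transformations of V₁, …, Vₖ and applications of these rules, in any order, and suppose that no rule applies to H. Then H is regular. Its non-circle marks are exactly those common to all MAGs of the MEC that realize the transformations.*

*Remark 1.* Locality is used only in Prop. 4, and only through the fact that a transformed vertex has no circle left.

We now relate regularity to the invariant of Wang et al. (2024). They call a PMG obtained by orienting circles of 𝒫 *compatible with local transformation* if it is complete and has three more properties.

- *Chordal:* the graph of circle edges is chordal.
- *Balanced:* (B1) holds, and A → B ∘–∗ C excludes A ↔ C. Also, A –∘ B ∘–∗ C makes A and C adjacent, with A –∘ C if B ∘–∘ C, and with A → C or A ∘→ C if B ∘→ C.
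- *Constructive:* a consistent MAG results whenever –∘ and ∘→ are replaced by →, and the circle edges are directed acyclically without new unshielded colliders.

**Proposition 5.** *A PMG obtained by orienting circles of 𝒫 is compatible with local transformation if and only if it is regular.*

### 3.5. MAG Listing Algorithm

MAGLIST starts with H = 𝒫. If H has no circle, it outputs H. Otherwise it chooses a vertex X with a circle. For each **C** satisfying the conditions of Thm. 1, it transforms a copy of H, applies the rules of Thm. 3 exhaustively, and recurses.

**Corollary 1.** *MAGLIST outputs every MAG of the MEC exactly once and outputs nothing else. Every recursive call leads to an output.*

## 4. Related Works

Thms. 1 and 3 and Cor. 1 are results of Wang et al. (2024), who extended Wang et al. (2023) to selection variables. Our contribution is the proof. Later work gives listing with polynomial delay (Wang et al., 2025) and more rules for general background knowledge (Venkateswaran & Perković, 2024). Wang & Zhou (2026) show that complete orientation under general knowledge is NP-hard. Their exact algorithm relies on the theorems reproved here.

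Several ingredients have precedents. Deleting sinks subject to an adjacency condition is the method of Dor & Tarsi (1992) for partially directed graphs, and Meek (1995) used chordality to prove completeness without latent variables. Conditions (B1) and (B2) and Lemma 2 are variants of PAG properties found by Ali et al. (2005) and Zhang (2008). Prop. 4 follows their approach of examining the rule that placed a mark, including Zhang's tracing of –∘ edges. The tight paths in Appendix B.2 are the minimal collider paths of Zhao et al. (2005). Ears are closely related to the bridging condition of Wang et al. (2023). The soundness arguments in Appendix B.1 are standard (Zhang, 2008; Ali et al., 2009).

To our knowledge, the new elements are the elimination construction for MAGs (Props. 2 and 3) and its use in proving Thms. 1 and 2.

## 5. Conclusion

In a regular graph, finding a MAG with one prescribed mark, or with prescribed marks at one whole vertex, reduces to finding an order of deletion. This gives the validity criterion, the completeness of the rules and the correctness of MAGLIST from the same two propositions.

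## References

Ali, R. A., Richardson, T. S., Spirtes, P., and Zhang, J. Towards characterizing Markov equivalence classes for directed acyclic graphs with latent variables. In *UAI*, pp. 10–17, 2005.

Ali, R. A., Richardson, T. S., and Spirtes, P. Markov equivalence for ancestral graphs. *Annals of Statistics*, 37(5B):2808–2837, 2009.

Dirac, G. A. On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg*, 25:71–76, 1961.

Dor, D. and Tarsi, M. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA, 1992.

Meek, C. Causal inference and causal explanation with background knowledge. In *UAI*, pp. 403–410, 1995.

Richardson, T. and Spirtes, P. Ancestral graph Markov models. *Annals of Statistics*, 30(4):962–1030, 2002.

Spirtes, P. and Richardson, T. A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. In *6th International Workshop on Artificial Intelligence and Statistics*, pp. 489–500, 1996.

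Venkateswaran, A. and Perković, E. Towards complete causal explanation with expert knowledge. arXiv:2407.07338, 2024.

Wang, T.-Z. and Zhou, Z.-H. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476, 2026.

Wang, T.-Z., Qin, T., and Zhou, Z.-H. Sound and complete causal identification with latent variables given local background knowledge. *Artificial Intelligence*, 322:103964, 2023.

Wang, T.-Z., Du, W.-B., and Zhou, Z.-H. An efficient maximal ancestral graph listing algorithm. In *ICML*, PMLR 235, pp. 50353–50378, 2024.

Wang, T.-Z., Du, W.-B., and Zhou, Z.-H. Polynomial-delay MAG listing with novel locally complete orientation rules. In *ICML*, 2025.

Zhang, J. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172(16–17):1873–1896, 2008.

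Zhao, H., Zheng, Z., and Liu, B. On the Markov equivalence of maximal ancestral graphs. *Science in China Series A*, 48(4):548–562, 2005.

## A. Orientation Rules

Rules ℛ₁–ℛ₁₀ are from Zhang (2008), ℛ′₄ is from Wang et al. (2023), and ℛ₁₁ is from Wang et al. (2024). In ℛ₄, ℳ is a MAG consistent with the current graph.

| Rule | Premise | Conclusion |
|---|---|---|
| ℛ₁ | A ∗→ B ∘–∗ R; A, R non-adjacent | B → R |
| ℛ₂ | A ∗–∘ R; A → B ∗→ R or A ∗→ B → R | A ∗→ R |
| ℛ₃ | A ∗→ B ←∗ R; A ∗–∘ D ∘–∗ R; D ∗–∘ B; A, R non-adjacent | D ∗→ B |
| ℛ₄ | ⟨K, …, A, B, R⟩ discriminating for B; B ∘–∗ R | A ↔ B ↔ R if B is a collider on the path in ℳ; otherwise B → R |
| ℛ′₄ | as for ℛ₄ | B → R |
| ℛ₅ | A ∘–∘ R; an uncovered path ⟨A, B, …, D, R⟩ of circle edges; A, D non-adjacent; B, R non-adjacent | AR and all edges of the path are undirected |
| ℛ₆ | A − B ∘–∗ R | B –∗ R |
| ℛ₇ | A –∘ B ∘–∗ R; A, R non-adjacent | B –∗ R |
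| ℛ₈ | A ∘→ R; A → B → R or A –∘ B → R | A → R |
| ℛ₉ | A ∘→ R; an uncovered p.d. path ⟨A, B, …, R⟩; B, R non-adjacent | A → R |
| ℛ₁₀ | A ∘→ R; B → R ← D; uncovered p.d. paths from A to B and to D whose second vertices are distinct and non-adjacent | A → R |
| ℛ₁₁ | A ∗→ B –∘ R | B → R |

Wang et al. (2024) adopt Zhang's rules, but their appendix prints ℛ₈ without its second alternative. We use Zhang's form, as Wang & Zhou (2026) do, because the alternative is needed. Take the PAG of the DAG V₁ → ⋯ → V₅ with an extra child R of V₁, V₂, V₃, V₅. Putting tails at V₁ leads to V₂ –∘ V₃ → R, and no other rule resolves V₂ ∘→ R.

## B. Proofs

### B.1. Proof of Proposition 1

Fact 2 gives (S1) and ℛ₄. Hence an unshielded triple that is not a collider in H is not a collider in any MAG of the MEC. Rules ℛ₁ and ℛ₇ now follow from (Pr). Rules ℛ₂ and ℛ₈ follow from (An), and ℛ₆ and ℛ₁₁ from the definition of an ancestral graph.

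In (S3) and ℛ₅, an arrowhead on the cycle would produce a directed cycle by (Pr). In (S2) and ℛ₃, a MAG has D –∗ A or D –∗ R, so a tail at B on BD would violate (An). In ℛ₉ and ℛ₁₀, suppose a consistent MAG has A ↔ R. Since no new unshielded collider arises at A, one of the given paths starts with a tail. Then (Pr) gives A –∗ ⋯ –∗ R, contrary to (An).

For ℛ′₄, write the path as ⟨Q₀, …, Qₘ, B, R⟩. The circle at B is also in 𝒫, so some MAG of the MEC has B –∗ R. By Fact 1, a set **S** containing B m-separates Q₀ and R in that MAG, and hence throughout the MEC. In a MAG consistent with H, blocking ⟨Q₀, …, Qᵢ, R⟩ forces Qᵢ ∈ **S** for i = 1, …, m in turn. Blocking the whole path then forces B to be a non-collider. As B ∗→ Qₘ → R, (An) gives B → R. ∎

### B.2. Proof of Proposition 2

We first record two lemmas used in all later proofs.

**Lemma 1.** *Let H be closed.*

*(a) If A is headed and A –∗ B, then A → B. All marks at a pinned vertex are tails.*

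*(b) If A and C are adjacent, and A → B ∗→ C or A ∗→ B → C, then A ∗→ C.*

*(c) If A ⇒ B ∘–∗ C and A ≠ C, then A and C are adjacent.*

*(d) Let ⟨V₀, …, Vₘ⟩, m ≥ 1, be a collider path with V₀ ∗→ V₁. Let W lie off the path and be joined to each Vᵢ, i ≥ 1, by an edge with no arrowhead at Vᵢ. Then V₀ is adjacent to W, or Vₘ → W.*

*(e) Every uncovered walk along circle edges of the seed graph, and so in particular of H, is a minimal path.*

*Proof.* Since H has a consistent MAG, (a) restates ℛ₁₁ and ℛ₆, (b) restates ℛ₂, and (c) restates ℛ₁, ℛ₆ and ℛ₇.

In (d), suppose V₀ and W are non-adjacent. Then V₁ → W by (c) and (a). If V₁, …, Vᵢ₋₁ are parents of W, then ⟨V₀, …, Vᵢ, W⟩ is discriminating. So the mark at Vᵢ on VᵢW is not a circle, and (b) gives Vᵢ → W.

If (e) fails, take two closest non-consecutive positions of the walk that hold equal or adjacent vertices. The segment between them closes to a chordless cycle of length at least four. In the seed graph each of its vertices has a circle on the cycle, so the cycle has no collider by (S1). This contradicts (S3). ∎

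**Lemma 2.** *Let H be regular.*

*(a) If B is headed and B ⇝ C, then C is headed. Neither end of an edge –∘ is headed.*

*(b) If A and B are adjacent and there is a p.d. path from A to B, then A ⇝ B.*

By (b), a shortest p.d. path in an induced subgraph is minimal. Also, an edge whose ends are possible descendants of each other is a circle edge.

*Proof.* (a) The first claim follows from (B1) and Lemma 1(a). If C –∘ B, then C is not headed by Lemma 1(a), so B is not headed by (B1).

(b) Take a shortest counterexample A = V₀ ⇝ ⋯ ⇝ Vₙ = B with B ⇒ A. Any chord other than AB would satisfy (b) and shorten the path, so there is none.

Suppose n ≥ 3. Repeated use of Lemma 1(c) gives Vᵢ –∗ Vᵢ₊₁ for all i. By (An), AB has no arrowhead at A, so it has a tail at B. The cycle thus has no collider. By (S3) it is undirected, which is impossible for a p.d. path.

Suppose n = 2. If B ∗→ A, then B ∗→ V₁ by (B1) or Lemma 1(a,b). Otherwise B –∘ A, since V₁ ⇝ B shows that B is not pinned. Then B and V₁ are not headed by (a), so (B2) gives B –∗ V₁. Both conclusions contradict V₁ ⇝ B. ∎

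*Proof of Proposition 2.* Let G be the resulting graph, and let ℳ be a MAG consistent with H. Call an arrowhead of G *new* if it is not in H.

**Step 1: G is ancestral.** If U < V are adjacent, their edge has an arrowhead at V in G. Undeleted vertices have only tails. So undirected edges join undeleted vertices, and U → V implies U < V. It remains to exclude a directed path from A to B together with A ↔ B. There A < B, so the arrowhead at A is in H. This contradicts Lemma 2(b).

Call a collider path of G *tight* if its ends are non-adjacent and no proper subsequence is a collider path with the same ends.

**Step 2: every tight path is a collider path in H.** Suppose an inner vertex of a tight path ⟨V₀, …, Vₙ⟩ has a new arrowhead on the path. Choose such a Vᵢ minimal for <.

After possibly reversing the path, we may assume that W = Vᵢ₊₁ satisfies Vᵢ ∘–∗ W in H and Vᵢ₋₁ ∗→ W in G. If only one arrowhead at Vᵢ is new, this is (B1). If both are new, Vᵢ₋₁ and Vᵢ₊₁ are adjacent because Vᵢ was removable. One of them is then an inner vertex and has an arrowhead, so their edge is not undirected.

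Let j < i be the largest index such that j = 0 or Vⱼ is not a parent of W in G. We claim that Vⱼ ∗→ W in G. This is known if j = i − 1. Otherwise Vₖ < W < Vᵢ for j < k < i, so ⟨Vⱼ, …, Vᵢ⟩ is a collider path in H by the choice of Vᵢ. Lemma 1(d) makes Vⱼ adjacent to W. Then Vⱼ ∗→ Vⱼ₊₁ → W and (An) give the claim.

If j > 0, the choice of j gives Vⱼ ↔ W. So omitting Vⱼ₊₁, …, Vᵢ leaves a collider path, a contradiction.

**Step 3: G is a MAG.** Suppose an inducing path joins non-adjacent X and Y. Let d(V) be the length of a shortest directed path in G from V to {X, Y}. Choose the inducing path p to minimize the sum of d over its vertices. It is tight, so it is a collider path in H and in ℳ.

Since ℳ is a MAG, some inner vertex V of p is not an ancestor of X or Y in ℳ. On a shortest directed path in G from V to {X, Y}, let U → W be the first edge that is not directed in H. The vertex U is headed in H, so U ∘–∗ W by Lemma 1(a). If U ≠ V, the predecessor of U is adjacent to W by Lemma 1(c). It is then a parent of W in G by (An), which shortens the path. Thus U = V and d(W) < d(V).

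On each side of V, follow p to the first vertex T that is an endpoint or is not a parent of W in G. The edge from T towards V is into a parent of W, so T ≠ W. Lemma 1(d) and (An) give T ∗→ W in G, and T ↔ W unless T is an endpoint. Join these two vertices T through W, and remove the loop if W now occurs twice. We obtain an inducing path that omits V and adds at most W. Its sum is smaller, a contradiction. Fact 1 completes the step.

**Step 4: G is Markov equivalent to ℳ.** By Step 2 and (S1), both graphs have exactly the unshielded colliders of H. Let ⟨Q₀, …, Qₘ, B, R⟩ be discriminating in both. By (An), B is a collider on it exactly when BR has an arrowhead at B. So if B is a collider in just one of the graphs, then B ∘–∗ R in H.

If Q₀ and B are adjacent, consider the graph in which B is a collider. An edge B → Q₀ would make the path inducing. So Q₀ ∗→ B ←∗ R is an unshielded collider, and it occurs in H. If Q₀ and B are non-adjacent, take a tight subsequence of ⟨Q₀, …, Qₘ, B⟩ in G. Step 2 and Lemma 1(d) give B → R in H. Both cases contradict the circle at B, so Fact 2 applies. ∎

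### B.3. Proof of Proposition 3

The hypotheses persist when a vertex is deleted from both Γ and **L**. So it suffices to find one removable vertex in a nonempty Γ. We work in H[**L**].

Let Δ be a strongly connected component of the relation ⇝ on Γ from which no other component can be reached. Let ∂ be the set of outer ends of the exits that start in Δ. By Lemma 2(b), all edges within Δ are circle edges, and all edges between Δ and ∂ are exits. A tail at V ∈ Δ would start an edge V ⇝ U, since V is not pinned. That edge could neither lie within Δ nor be an exit. So there is no tail at a vertex of Δ.

Take the skeleton on Δ ∪ ∂ and add edges to make ∂ a clique. We claim that the resulting graph J is chordal. A chordless cycle of length at least four meets ∂ in at most two vertices.

- If it misses ∂, it contradicts Lemma 1(e).
- If it meets ∂ in one vertex T, it is chordless in H. Either it consists of circle edges, contradicting Lemma 1(e), or it has an edge V ∘→ T, to which ℛ₉ applies.
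- If it meets ∂ in two vertices, they are consecutive. Removing the edge between them leaves an ear.

By Fact 3, J has a simplicial vertex V outside the clique ∂. Suppose U ∗–∘ V ∘–∗ U′ with U and U′ non-adjacent in H. Lemma 1(c) gives V ⇝ U and V ⇝ U′, so both lie in Δ ∪ ∂. They are adjacent in J, so both lie in ∂, and we have an ear. Hence V is removable.

The sets in (i) and (ii) have no pinned vertex by Lemma 1(a). The set in (i) has no exit by Lemma 2(a). In (ii), every exit ends at X and is a circle edge by Lemma 2(b), so there is no tail exit and no ear. ∎

### B.4. Proof of Theorem 1

If **Z** ≠ {X}, the transformation creates an undirected edge at X. So (4) is necessary, and we assume it from now on. Put Γ = **D**∖**Z**. This set has no pinned vertex. We are in one of two cases.

- **Case I:** **C** ≠ ∅ or X is headed. Here **Z** = {X}.
- **Case II:** **C** = ∅ and X is not headed. Here no vertex of **Z** is headed, by Lemma 2(a).

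**Restating (3).** Assume (1). We first exclude an edge V –∗ T with V ∈ Γ and T ∈ **C** ∪ **Z**. In Case II it would be V –∘ T and would put V in **Z**. In Case I, Lemma 2(b) excludes T = X, and (1) excludes V → T. If V –∘ T with T ∈ **C**, then T is not headed. So T ⇝ X and V is a possible descendant of T, contrary to Lemma 2(b).

Now let V ∘–∘ V′ lie in Γ, and let T ∈ ℱ(V), where ℱ is taken relative to **C** ∪ **Z**. An edge TV′ has no tail at V′ by the preceding paragraph, and no arrowhead at V′ by (B1). Thus T ∉ ℱ(V′) exactly when T and V′ are non-adjacent.

A sequence of sets fails the condition of Def. 4 exactly when ℱ(Vᵢ) ⊈ ℱ(Vᵢ₊₁) and ℱ(Vⱼ) ⊉ ℱ(Vⱼ₊₁) for some i ≤ j. By Lemma 1(e), then, (3) fails exactly when there is an uncovered walk

T ∗–∘ V₁ ∘–∘ ⋯ ∘–∘ Vₘ ∘–∗ T′, with m ≥ 2, all Vᵢ ∈ Γ, and T, T′ ∈ **C** ∪ **Z**. (★)

**Case I, necessity.** Let ℳ realize the transformation. Then X has an arrowhead in ℳ, and (2) follows from (S1). For V ∈ Γ, a shortest p.d. path from X to V in H[−**C**] is minimal, so it has no collider in ℳ. It starts with a tail at X, so it is directed by (Pr). Now (An) gives (1), and shows that every edge between **C** ∪ {X} and Γ has an arrowhead at its end in Γ. A walk (★) would have no collider in ℳ but would have arrowheads at V₁ and Vₘ on its end edges. This contradicts (Pr), so (3) holds.

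**Case I, sufficiency.** All exits of Γ end in the clique **C** ∪ {X}. We have shown that none is a tail exit. An ear would have m ≥ 2 and be a walk (★). So Prop. 3 lets us delete Γ.

Every remaining neighbour U ∉ **C** of X has U ⇒ X, since otherwise U ∈ Γ. As X is not pinned and **Z** = {X}, this means U ∗→ X. By (2), X is removable. Delete it and finish the elimination. The MAG of Prop. 2 realizes the transformation.

**Case II.** Delete just the headed vertices. Prop. 2 gives a MAG with only tails at X, so the transformation is valid. Conditions (1) and (2) are trivial, and it remains to exclude (★).

By Lemma 1(c), such a walk has V₁ ⇝ T and Vₘ ⇝ T′. As T and T′ are not headed, it consists of circle edges. So T and T′ are distinct and non-adjacent by Lemma 1(e).

Both T and T′ have paths –∘ ⋯ –∘ to X. Among all pairs of such paths from T and T′ to a common vertex, choose one of least total length. By Lemma 2(b), neither path has length zero. Let the last edges be U –∘ Y and U′ –∘ Y. Then U ≠ U′ by minimality, and they are adjacent by Lemma 1(c).

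Neither U nor U′ is headed. Neither is pinned, since each has a circle. An edge –∘ between them would give a shorter pair, so U ∘–∘ U′. Since T and T′ are non-adjacent, one of the two, say U, has a predecessor U″ –∘ U on its path. Lemma 1(c) and (B2) give U″ –∘ U′, which again gives a shorter pair. ∎

### B.5. Proof of Theorem 2

Let A ∘–∗ B in H.

**A tail at A.** If A is not headed, delete just the headed vertices. If A is headed, then A ⇝ B by Lemma 2(a). In that case delete PossDe(A, H)∖{A}, which contains B, and then finish. Either way, Prop. 2 gives a tail at A.

**An arrowhead at A.** Delete removable vertices other than B for as long as possible. If A is deleted, then B < A, and we finish the elimination and apply Prop. 2. Suppose instead that A is in the remaining set **L**. From now on we work in H[**L**], where "pinned" and "headed" still refer to H. By Prop. 3,

(†) every nonempty set of unpinned vertices avoiding B has a tail exit or an ear.

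For unpinned V, the set PossDe(V) has no exit, so it contains B. By Lemma 2(b), every unpinned neighbour V of B has V ⇝ B. Also PossDe(B) = {B} by Prop. 3(ii). Hence A ∘→ B, so B is headed. By Lemma 2(a), every unpinned neighbour of B is either a parent of B or a member of

**S** = {V : V ∘→ B}.

**Claim.** *Every exit of **S** ends at B or at a parent of B.*

Otherwise some V ∈ **S** has an edge ⇝ to a vertex that is neither B nor adjacent to B. Let Γ be the nonempty set of all such vertices that can be reached from V by p.d. paths through such vertices. Consider any exit Y ⇝ Q of Γ. Then Q is a neighbour of B.

First, *Q = V or V ⇝ Q*. If not, V and Q are non-adjacent by Lemma 2(b). Take a shortest p.d. path from V to Q through Γ and append B. The result is uncovered and its second vertex is not adjacent to B. So ℛ₉ applies to V ∘→ B.

Second, *Y ∘–∘ Q*. If not, Y ⇒ Q, so Q → B by Lemma 1(c). In particular Q ≠ V. We cannot have Q ⇝ V, for then Lemma 2(b) would give Q ⇝ Y. This leaves V → Q, V –∘ Q and V ∘→ Q. In the first two cases ℛ₈ applies to V ∘→ B. In the third, Q is headed, so Y ∗→ Q by Lemma 2(a). Then ℛ′₄ applies to ⟨Y, Q, V, B⟩.

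By (†), Γ therefore has an ear made of circle edges. Its ends Q and Q′ are non-adjacent by Lemma 1(e). Traverse the ear in either direction and append B. Since ℛ₉ does not apply, Q → B and Q′ → B. So V ⇝ Q and V ⇝ Q′, and ℛ₁₀ applies to V ∘→ B. This contradiction proves the claim.

Finally, apply (†) to **S**, which contains A. A tail exit V –∗ T has T → B, so ℛ₈ applies to V ∘→ B. An ear cannot end at B, because it is uncovered and B is adjacent to all its other vertices. So both its ends are parents of B, and ℛ₁₀ applies at any inner vertex. Both possibilities contradict closedness. ∎

### B.6. Proof of Proposition 4

Let H be the final graph of a run for ℳ. By Prop. 1, ℳ is consistent with H, so H is closed and Lemma 1 is available.

Rules ℛ₃ and ℛ₅ never apply during the run, by (S2) and Lemma 1(e). We split each application of ℛ₄ into single marks, in the notation of Appendix A. First comes the arrowhead at R on BR, then the mark at B on BR, and then, in the collider case, the arrowhead at B on AB. The first and last of these are instances of ℛ₂.

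**Proof of (B2).** We show slightly more.

(‡) *Suppose AB was A –∘ B at some time. If H has B ∘–∘ C or B –∘ C, and C is adjacent to A, then H has A –∗ C.*

An edge becomes U –∘ V only by copying at U, by ℛ₆, or by ℛ₇. In the first two cases, U has no circle in H. In the third, there was an earlier edge T –∘ U with T and V non-adjacent. Tracing back from AB gives an uncovered walk

U₀ –∗ U₁ –∗ ⋯ –∗ Uₘ –∗ B, with Uₘ = A,

in which U₀ has no circle in H. Each of its edges was once –∘, and hence is a circle edge of the seed graph. By Lemma 1(e) the walk is a minimal path, so C is not on it.

Let j be least such that C is adjacent to all of Uⱼ, …, Uₘ. The mark at Uⱼ on UⱼC is not a circle: this is known if j = 0, and follows from Lemma 1(c) otherwise. It is not an arrowhead, since repeated use of Lemma 1(a,b) would give C ∗→ B. Thus Uⱼ –∗ C ∘–∗ B. By Lemma 1(c), Uⱼ is adjacent to B, so j = m. This proves (‡).

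**Proof of (B1).** Suppose H has A ∗→ B ∘–∗ C but not A ∗→ C. Choose such a triple with the arrowhead A ∗→ B placed as early as possible. By Lemma 1(c), A and C are adjacent. The choice of the triple and Lemma 1(a,b) give:

(I) If E ∗→ F was placed earlier, C is adjacent to E and F, and FC has no arrowhead at F in H, then E ∗→ C.

The arrowhead A ∗→ B was not copied, since B still has a circle. We consider its other possible origins.

*Seed marks.* Let E ∗→ B ←∗ F be any unshielded collider at B. By Lemma 1(c), C is adjacent to E and F. Since (S2) left the circle at B, we have E ∗→ C ←∗ F. Hence if (S1) or (S2) placed A ∗→ B, it also placed A ∗→ C.

*Rule ℛ₂.* The premise was A → E ∗→ B or A ∗→ E → B. The earlier arrowhead at B gives E ∗→ C. In the first case, Lemma 1(b) gives A ∗→ C. In the second, Lemma 1(b) excludes C ∗→ E, so (I) gives A ∗→ C.

*Rule ℛ₁ or ℛ₁₁.* We have A → B and an earlier arrowhead E ∗→ A. By Lemma 1(a,b), the mark at A on AC is neither a tail nor an arrowhead. So E ∗→ C by the choice of the triple. Now C is headed, and Lemma 1(a,b) likewise shows that the mark at C on BC is a circle. For ℛ₁, the path E ∗→ C ∘–∘ B contradicts Lemma 1(c), since E and B are non-adjacent. For ℛ₁₁, (‡) contradicts the circle at A on AC.

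*Rule ℛ₄.* The discriminating path was ⟨Q₀, …, Qₘ, B, A⟩, and H has Qₘ ↔ B. Lemma 1(b) excludes C → A. Since C is also adjacent to A, it is not on the path.

Let j ≤ m be largest such that j = 0, or Qⱼ is non-adjacent to C, or C ∗→ Qⱼ. Lemma 1(d), applied to ⟨Qⱼ, …, Qₘ, B⟩ and C, shows that Qⱼ is adjacent to C. If j > 0, it follows that C ∗→ Qⱼ. If j = 0, then (I) applied to Q₀ ∗→ Q₁ gives Q₀ ∗→ C. In either case, Lemma 1(d) applies to ⟨Q₀, …, Qⱼ, C⟩ and A. It gives C → A, which was excluded. ∎

### B.7. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* By validity, some MAG ℳ of the MEC realizes all the transformations. Begin a run for ℳ by applying ℛ₁–ℛ₁₁ exhaustively, without copying. The result is complete by Prop. 4 and Thm. 2. By Prop. 1, every MAG of the MEC is consistent with it. Hence it is 𝒫.

From then on, each local transformation is a copying step, and each application of ℛ′₄ agrees with ℛ₄ by Prop. 1. So H is the end of a run, and it is regular and complete. By Prop. 1 again, the MAGs consistent with H are exactly those of the MEC that realize the transformations. ∎

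*Proof of Corollary 1.* Every graph in the recursion is regular by Thm. 3, and so has a consistent MAG. By Thm. 1 and Prop. 1, the children of a call partition its consistent MAGs. Each child has fewer circles than its parent. A regular graph without circles is its own unique consistent MAG. Induction on the number of circles completes the proof. ∎

### B.8. Proof of Proposition 5

Let H be compatible with local transformation. It has a consistent MAG, by completeness if it has a circle and by constructiveness otherwise. By Prop. 1 and completeness, it has the seed marks and no rule applies. Balance gives (B1) and the first case of (B2). In the second case, (An) gives A –∗ C in every consistent MAG, and hence in H by completeness. So H is regular.

Conversely, let H be regular. It is complete by Thm. 2. Every chord of a cycle of circle edges is a circle edge by Lemma 2(b), so Lemma 1(e) gives chordality.

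For balance, Lemma 1(b) excludes A ↔ C when A → B ∘–∗ C. Let A –∘ B ∘–∗ C. Then A and C are adjacent by Lemma 1(c), and A and B are not headed. If B ∘–∘ C, then C is neither headed nor pinned, so (B2) gives A –∘ C. If B ∘→ C, then A ⇝ C by Lemma 2(b), and Lemma 2(a) leaves only A → C and A ∘→ C.

Finally, take an orientation as in the constructive property. By Lemma 2(b), a directed cycle in it would consist of circle edges of H, so there is none. Delete the unpinned vertices, children before parents. At the turn of V, no tail remains at V, and its remaining circles lie on edges to its parents. These parents are pairwise adjacent, by Lemma 1(c) and the absence of new unshielded colliders among the circle edges. So this is a finished elimination. It produces the given orientation, which is a consistent MAG by Prop. 2. ∎
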